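\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}.}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf The best breakdown point of a Tukey median\\ for general data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

Tukey's halfspace median is usually made unique by averaging over the median region. We determine how much robustness is gained by choosing another point of this region. For a data set of affine dimension $d\ge2$, let $c$ be the smallest maximum depth, counted in points, of its projections onto hyperplanes. Every rule for choosing a deepest point breaks down with $c+1$ added points, and some rule needs that many. We construct an affine equivariant rule that stays in the convex hull of the clean data whenever fewer than $c$ points are added. Up to one added point, it has the smallest maximum bias of all rules. Its breakdown point converges almost surely to the best possible limit under every distribution not concentrated on a hyperplane. We also find the smallest breakdown point that a rule can have for given $c$ and $d$, and show that averaging attains it. For the uniform distribution on the vertices of a simplex with $d\ge3$, the limit is $2/(d+3)$ for the new rule and $d/(d^2+d-1)$ for the average.

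\section{Introduction}

Let $\Z$ be a data set in $\R^d$, with repeated values allowed, and let $\Z(A)$ be the number of its points in a set $A$. The halfspace depth of \citet{Tuk}, counted in points, is
\[
D(x,\Z)=\min\{\Z(H): H \text{ is a closed halfspace containing } x\}.
\]
Write $k(\Z)$ for its maximum. The maximizers form the \emph{median region} $\M(\Z)$, a compact convex subset of the convex hull $\conv\Z$. By a \emph{Tukey median} we mean any rule $T$ that assigns a point $T(\Z)\in\M(\Z)$ to each data set of affine dimension $d$. The customary rule, denoted by $T^*$, takes the barycenter of $\M(\Z)$.

For a clean data set $\X$ of size $n$, put
\begin{align*}
b(T,\X)&=\min\Big\{m:\ \sup_{|\Y|=m}\|T(\X\cup\Y)\|=\infty\Big\},\\
h(T,\X)&=\min\big\{m:\ T(\X\cup\Y)\notin\conv\X\text{ for some $\Y$ with }|\Y|=m\big\}.
\end{align*}
Clearly $h\le b$. The finite sample addition breakdown point is $\varepsilon(T,\X)=b/(n+b)$.

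\citet{DG} proved a lower bound on the breakdown point of $T^*$ and obtained the limit $1/3$ for absolutely continuous, centrally symmetric distributions. The maximum bias under symmetry was studied by \citet{CT} and \citet{AY}, and corruption in total variation by \citet{ZJS}. Without symmetry, the relevant quantity is
\[
c(\X)=\min_{\|u\|=1}k(\X_u),
\]
where $\X_u$ is the orthogonal projection of $\X$ onto $u^\perp$. \citet{LZW} give the formula $b(T^*,\X)=c(\X)$ for data in general position. \citet[Lemma 4]{LLZ} extend the inequality $b(T^*,\X)\le c(\X)$ to all data of affine dimension $d$. They deduce the limit $1/3$ under halfspace symmetry and smoothness at the center, and remark that neither the bound nor these assumptions can be improved.

Both of these papers take the averaging convention as given. We ask how far their results can be improved when the convention is free. For all $d\ge2$ and all data of affine dimension $d$, with $c=c(\X)$, we prove that every Tukey median satisfies
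\begin{equation}\label{range}
\ell_d(c)\le b(T,\X)\le c+1,\qquad\text{where}\quad
\ell_d(c)=\Big\lceil\frac c2\Big\rceil+\Big\lceil\frac{\lfloor c/2\rfloor}{d-1}\Big\rceil .
\end{equation}
Both ends are sharp, and their ratio is close to $2$ when $c$ and $d$ are large. More precisely, we show the following.
\begin{itemize}
\item The upper end is attained at every data set by one translation equivariant rule. An explicit \emph{affine} equivariant rule $T^\circ$ comes within one point of it, and even has $h(T^\circ,\X)\ge c$. Any position to which $m$ outliers can move $T^\circ$ can be forced on every Tukey median by $m+1$ identical outliers (Theorems 1 and 2).
\item For each $d\ge2$ and $c\ge2$, the lower end is attained by $T^*$ at some data set. No translation equivariant rule that uses only the set $\M(\Z)$ improves this worst case by more than one point (Theorem 3).
\item The difference persists as $n\to\infty$. For samples from the vertices of a tetrahedron, the breakdown point tends to $1/3$ for $T^\circ$ and to $3/11$ for $T^*$ (Theorem 4). For $d\ge5$, the maximum biases of the two rules can differ by an arbitrarily large factor even for samples from a density (Theorem 5).
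\end{itemize}

The construction starts from a device of \citet[Lemma 3]{LZW} and \citet[proof of Lemma 4]{LLZ}. To aim their outliers, they find a deepest point of the \emph{projected} data that is cut off from every other point by a minimizing halfspace of that point. We use a point of the same kind, for the unprojected and contaminated data, as the estimator. The closest earlier proposal is the set of covering medians of \citet{LN}, who also point to a link with robustness. Their covering property is weaker and does not suffice here (Remark 3).

Section 2 expresses $c(\X)$ through coverings by halfspaces. Section 3 constructs $T^\circ$. Section 4 treats finite samples, and Section 5 passes to the limit. We close with some remarks.

\section{Coverings by light halfspaces}

In this section we prepare three lemmas. Call an affine function $f$ \emph{$j$-light} for $\Z$ if $\Z(f>0)\le j$. A closed halfspace can be enlarged to an open one without gaining data points. Hence
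\begin{equation}\label{light}
D(x,\Z)\le j\quad\Longleftrightarrow\quad f(x)>0\text{ for some $f$ that is $j$-light for }\Z .
\end{equation}
Separating a point from $\conv\X$ gives the basic observation of \citet{DG}:
\begin{equation}\label{out}
D(x,\X\cup\Y)\le|\Y|\qquad\text{for }x\notin\conv\X .
\end{equation}
We also need the classical Minkowski--Radon inequality \citep{BF}. If $K\subset\R^d$ is compact and convex, $\bar x$ is its barycenter within its affine hull, and $f$ is affine and nonnegative on $K$, then
\begin{equation}\label{MR}
f(\bar x)\ge\frac1{d+1}\max_K f .
\end{equation}

The first part of the next lemma is the usual Helly-type description of the maximum depth.

\stmt{Lemma 1} Let $\Z$ be a nonempty data set in $\R^d$ and let $j\ge0$ be an integer.
\begin{enumerate}
\item[(i)] $k(\Z)\le j$ if and only if the constant $1$ is a sum of at most $d+1$ functions that are $j$-light for $\Z$.
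\item[(ii)] For $d\ge2$, the following are equivalent: (a) $c(\Z)\le j$; (b) the constant $1$ is a sum of at most $d$ functions that are $j$-light for $\Z$; (c) $\conv\Z$ is covered by at most $d$ sets $\{f>0\}$ with $f$ $j$-light for $\Z$.
\end{enumerate}
In (i) and in (b), the summands can be taken linearly independent.

\stmt{Proof} Suppose that $f_1,\dots,f_q$ are $j$-light and that the sets $\{f_i>0\}$ cover $\conv\Z$. The image of $\conv\Z$ under $(f_1,\dots,f_q)$ is compact and convex, and it misses the nonpositive orthant. By separation there are $\lambda_i\ge0$ such that $s=\sum_i\lambda_if_i\ge1$ on $\conv\Z$. The function $\lambda_1f_1+1-s$ is at most $\lambda_1f_1$ on $\Z$, so it is $j$-light. Together with $\lambda_2f_2,\dots,\lambda_qf_q$ it sums to $1$. By Carath\'eodory's theorem for cones, $1$ is then a sum of at most $\min(q,d+1)$ linearly independent $j$-light functions.

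If $k(\Z)\le j$, a finite cover of this kind exists by \eqref{light} and compactness. Conversely, if $j$-light functions sum to $1$, then at every point one of them is positive, so $k(\Z)\le j$. This proves (i) and the equivalence of (b) and (c).

Part (i), applied to $\X_u$ with $\X=\Z$ in dimension $d-1$, shows that (a) implies (b). If (b) holds, the gradients of the summands add up to zero, so they are all orthogonal to some unit vector $u$. The summands are then functions of the projection onto $u^\perp$, and (i) gives (a). \eop

The next lemma replaces parallel projection by projection from a point.

\stmt{Lemma 2} Let $d\ge2$, and let the hyperplane $\Pi$ strictly separate a point $z$ from $\conv\X$. Suppose that for every $x\in\Pi$ some function $f$, $j$-light for $\X$, satisfies $f(x)>0\ge f(z)$. Then $c(\X)\le j$.

\stmt{Proof} Put $C=\Pi\cap\conv(\X\cup\{z\})$. As $f$ ranges over the given functions, the compact convex sets $C\cap\{f\le0\}$ have empty intersection. Since $\Pi$ has dimension $d-1$, Helly's theorem yields $f_1,\dots,f_d$ among these functions such that the sets $\{f_i>0\}$ cover $C$.

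For $p\in\conv\X$, the segment $[z,p]$ meets $C$ at a point where some $f_i$ is positive. As $f_i(z)\le0$, we get $f_i(p)>0$. So the same $d$ sets cover $\conv\X$, and Lemma 1(ii) applies. \eop

Write $z^{m}$ for the data set made of $m$ copies of $z$. The last lemma is a form of the point mass construction of \citet{LZW} and \citet{LLZ}.

\stmt{Lemma 3} Let $d\ge2$. There is a line, with unit direction $u$, such that for all $z$ on it with $u^\top z$ large enough and for all $m$,
\[
D(x,\X\cup z^m)\le c(\X)\qquad\text{whenever } u^\top x<u^\top z .
\]

\stmt{Proof} By Lemma 1, $1=f_1+\dots+f_q$ with $q\le d$, where the $f_i$ are linearly independent and $c(\X)$-light for $\X$. Then $1,f_2,\dots,f_q$ are linearly independent as well. So $\{f_2=\dots=f_q=0\}$ is a flat of dimension $d-q+1\ge1$. Take a line in this flat, with direction $u$, and put $\psi(x)=u^\top x-\min_{p\in\X}u^\top p$.

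For $z$ on the line with $\psi(z)>0$, consider
\[
f_1-\psi/\psi(z),\quad f_2,\quad\dots,\quad f_q .
\]
These functions vanish at $z$, and $\psi\ge0$ on $\X$. Hence they are $c(\X)$-light for $\X\cup z^m$. Their sum $1-\psi/\psi(z)$ is positive where $u^\top x<u^\top z$, and \eqref{light} completes the proof. \eop

\section{Anchors of the median region}

From now on $d\ge2$, and the data sets $\X$ and $\Z$ have affine dimension $d$. Neither $\Z$ nor any of its projections onto a hyperplane consists of a single value, so
\begin{equation}\label{less}
k(\Z)<|\Z|\qquad\text{and}\qquad c(\Z)<|\Z| .
\end{equation}

We call $z\in\M(\Z)$ an \emph{anchor} of $\Z$ if, for every $x\ne z$, some function $f$ that is $k(\Z)$-light for $\Z$ satisfies $f(x)>0\ge f(z)$. A Tukey median is \emph{anchored} if its value is always an anchor. Points with this property were obtained by an infinite iteration in \citet{LZW} and \citet{LLZ}. For an estimator we need a unique and equivariant choice, which a strictly convex minimization provides.

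For $v\in\R^d$, let $q(v)$ be the $(k(\Z)+1)$th largest of the numbers $v^\top p$, $p\in\Z$. It exists by \eqref{less}. Let $\Sigma$ be the covariance matrix of $\Z$, let $V\sim N(0,\Sigma^{-1})$, and define
\begin{equation}\label{def}
\Phi(x)=E\Big[\big(V^\top x-q(V)\big)_+^2\Big],\qquad
T^\circ(\Z)=\operatorname*{arg\,min}_{x\in\M(\Z)}\Phi(x).
\end{equation}
The matrix $\Sigma$ serves only to obtain equivariance, and its lack of robustness does no harm. In dimension one, \eqref{def} would give the midpoint of the median interval.

\stmt{Lemma 4} The minimizer in \eqref{def} exists and is unique. The rule $T^\circ$ is affine equivariant and anchored.

\stmt{Proof} Write $k=k(\Z)$. The function $q$ is continuous and positively homogeneous, so $\Phi$ is finite and convex, and hence continuous.

For any $w$, the set $U_w=\{v:v^\top w>q(v)\}$ is open. It is nonempty, because some closed halfspace $\{y:v^\top y\ge v^\top w\}$ holds at most $k$ data points. Let $x\ne y$ have midpoint $w$. With positive probability, $V\in U_w$ and $V^\top x\ne V^\top y$. On this event the midpoint convexity inequality for the integrand in \eqref{def} is strict. So $\Phi$ is strictly convex, and it has a unique minimizer $z$ on $\M(\Z)$.

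Let $x\ne z$. If $x\notin\M(\Z)$, then $f(x)>0$ for some $(k-1)$-light $f$, and $f(z)\le0$ because $z$ has depth $k$. If $x\in\M(\Z)$, then $\Phi(x)>\Phi(z)$. So some $v$ satisfies $(v^\top x-q(v))_+>(v^\top z-q(v))_+$. The function
\[
f(y)=v^\top y-\max\{q(v),v^\top z\}
\]
is $k$-light and has $f(x)>0\ge f(z)$. Thus $z$ is an anchor.

Finally, apply a nonsingular map $y\mapsto Ay+a$ to the data. The median region is carried along by this map, and $V$ may be replaced by $A^{-\top}V$. The integrand at $Ax+a$ then equals the old integrand at $x$. This gives equivariance. \eop

Anchored rules are exactly those for which, at the price of one more point, any contamination can be replaced by a point mass that leaves no choice of median. For $\theta\in\R^d$, define the maximum bias
\[
B_m(T,\X,\theta)=\sup_{|\Y|=m}\|T(\X\cup\Y)-\theta\| .
\]

\stmt{Theorem 1} A Tukey median $T$ is anchored if and only if, for all $\X$, all $m\ge0$ and all $\Y$ of size $m$, the point $z=T(\X\cup\Y)$ satisfies
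\begin{equation}\label{force}
\M(\X\cup z^{m+1})=\{z\}.
\end{equation}
In particular, for every Tukey median $T'$ and all $\X$, $m$ and $\theta$,
\[
B_m(T^\circ,\X,\theta)\le B_{m+1}(T',\X,\theta).
\]

\stmt{Proof} Let $z$ be an anchor of $\X\cup\Y$, and put $k=k(\X\cup\Y)$. A halfspace containing $z$ holds at least $k-m$ points of $\X$. Hence $D(z,\X\cup z^{m+1})\ge k+1$. For $x\ne z$, the function $f$ in the definition of an anchor is $k$-light for $\X$ and has $f(z)\le0$. So it is $k$-light for $\X\cup z^{m+1}$, and $x$ has depth at most $k$ in that set. This proves \eqref{force}.

Conversely, assume \eqref{force} with $m=0$, and put $k=k(\X)$. In $\X\cup\{z\}$ the point $z$ has depth $k+1$, and every $x\ne z$ has depth at most $k$. So $f(x)>0$ for some $f$ that is $k$-light for $\X\cup\{z\}$, and necessarily $f(z)\le0$. Thus $z$ is an anchor of $\X$.

The last assertion holds because \eqref{force} forces $T'(\X\cup z^{m+1})=z$. \eop

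\section{The finite sample breakdown point of Tukey medians}

In this section we prove \eqref{range} and show that it is sharp. Let $T^+(\Z)$ be the point of $\M(\Z)$ nearest to the coordinatewise median of $\Z$. This rule is translation equivariant.

\stmt{Theorem 2} Let $\X$ have affine dimension $d\ge2$, and put $c=c(\X)$.
\begin{enumerate}
\item[(i)] Every Tukey median satisfies $\ell_d(c)\le h(T,\X)\le b(T,\X)\le c+1$.
\item[(ii)] Every anchored Tukey median, and in particular $T^\circ$, satisfies $h(T,\X)\ge c$.
\item[(iii)] If $|\Y|\le c$, then $\M(\X\cup\Y)$ meets $\conv\X$. Moreover, $b(T^+,\X)=c+1$.
\end{enumerate}

\stmt{Proof} Throughout, $\Z=\X\cup\Y$, $m=|\Y|$ and $k=k(\Z)$.

(i) Take $\Y=z^{c+1}$ with $z$ as in Lemma 3. Then $z$ has depth at least $c+1$, so $\M(\Z)$ lies in $\{x:u^\top x\ge u^\top z\}$. Letting $u^\top z\to\infty$ gives the upper bound.

For the lower bound, let $\Y$ be arbitrary and suppose that some $z\in\M(\Z)$ lies outside $\conv\X$. By \eqref{out}, $k\le m$, so it suffices to show that $k\ge\ell_d(c)$. Since $\ell_d(c)\le c$, we may assume $k<c$.

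By Lemma 1(i), $1$ is a sum of linearly independent functions that are $k$-light for $\Z$, and hence for $\X$. As $k<c$, Lemma 1(ii) shows that there are exactly $d+1$ of them. They therefore form a basis $f_0,\dots,f_d$ of the affine functions. Choose an affine $g$ with $g(z)>0$ and $g<0$ on $\conv\X$. After relabeling,
\[
g=\sum_{i=0}^d\alpha_if_i,\qquad \alpha_0\le\dots\le\alpha_d .
\]
If $\alpha_d\ge0$, then $\alpha_d-g=\sum_{i<d}(\alpha_d-\alpha_i)f_i$ is positive on $\conv\X$. The $d$ sets $\{f_i>0\}$, $i<d$, would then cover $\conv\X$, contrary to $k<c$. Hence $\alpha_0\le\alpha_d<0$, and
\[
g<g-\alpha_0=\sum_{i=1}^d(\alpha_i-\alpha_0)f_i .
\]
So the halfspace $\{g>0\}$ is covered by the sets $\{f_i>0\}$, $1\le i\le d$. This halfspace contains $z$, so it holds at least $k$ points of $\Z$, and all of them belong to $\Y$. With $s_i=\X(f_i>0)$, we obtain
\begin{equation}\label{slack}
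s_1+\dots+s_d\le dk-k .
\end{equation}

On the other hand, for $i\ne j$ the function $f_i+f_j$ is $(s_i+s_j)$-light for $\X$. Merging these two summands and using Lemma 1(ii) gives $c\le\max(k,s_i+s_j)$, so $s_i+s_j\ge c$. Thus the two smallest of $s_1,\dots,s_d$ add up to at least $c$, and each of the others is at least $\lceil c/2\rceil$. By \eqref{slack},
\[
(d-1)k\ge c+(d-2)\lceil c/2\rceil=(d-1)\lceil c/2\rceil+\lfloor c/2\rfloor ,
\]
and so $k\ge\ell_d(c)$.

(ii) Suppose that an anchor $z$ of $\Z$ lies outside $\conv\X$. Lemma 2 applies with $j=k$ to any hyperplane that strictly separates $z$ from $\conv\X$. Together with \eqref{out}, it gives $c\le k\le m$.

(iii) Suppose that $\M(\Z)$ misses $\conv\X$. Separate the two sets strictly by a hyperplane $\Pi$, and pick $z\in\M(\Z)$. Every $x\in\Pi$ has $f(x)>0$ for some $f$ that is $(k-1)$-light for $\Z$, and then $f(z)\le0$. Lemma 2 and \eqref{out} give $c\le k-1<m$. This proves the first assertion.

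If $m\le c$, then $m<|\X|$ by \eqref{less}. So the coordinatewise median of $\Z$ lies in the smallest coordinate box containing $\X$. By the first assertion $\M(\Z)$ meets this box, so the distance from $T^+(\Z)$ to the box is at most the diameter of the box. Hence $b(T^+,\X)\ge c+1$, and (i) gives equality. \eop

\stmt{Remark 1} No affine equivariant rule attains $c+1$ at every data set. Let $\X$ consist of the $2d$ vertices of a prism over a $(d-1)$-simplex. A cover by $d$ sets puts two vertices in one set, and projecting along the prism gives maximum depth $2$. So $c(\X)=2$.

Take a $d$-simplex with vertices $a_0,\dots,a_d$ and barycentric coordinates $\pi_0,\dots,\pi_d$, and a vector $w$ parallel to none of its facets. Put $\Z_t=\{a_i,\,a_i+tw:0\le i\le d\}$ for $t>0$. Deleting the $j$th pair leaves the image of $\X$ under a nonsingular affine map. As $t\to0$, this map sends any fixed bounded set into a slab $|\pi_j|=O(t)$. If an affine equivariant $T$ had $b(T,\X)>2$, we would get $\pi_j(T(\Z_t))\to0$ for every $j$. This contradicts $\sum_j\pi_j=1$. The argument is of the type used by \citet{DaG}.
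\medskip

We turn to the lower end of \eqref{range}. By Theorem 2(iii), an attack with fewer than $c$ points cannot remove the median region from the data. The following construction stretches the region instead, using several clusters of outliers. Keep the notation $a_i$, $\pi_i$, and put
\[
\bar a=\frac{a_1+\dots+a_d}{d},\qquad z_R=\bar a+R(\bar a-a_0)\quad(R>0).
\]
Then $\pi_0(\bar a)=0$ and $\pi_0(z_R)=-R$.

\stmt{Lemma 5} For every $R>0$ there is $r_0>0$, depending only on $R$ and the simplex, with the following property. Let $\X$ consist of $d+1$ clusters, where cluster $i$ has $n_i$ points, all within distance $r_0$ of $a_i$. Let $m$ be an integer such that
\begin{equation}\label{budget}
m\ge\max_{0\le i\le d}n_i,\qquad (d-1)m\ge n_1+\dots+n_d .
\end{equation}
Then there is a set $\Y$ of $m$ points for which the following hold.
\begin{enumerate}
\item[(i)] $z_R\in\M(\X\cup\Y)$ and $\pi_0(T^*(\X\cup\Y))\le2-R/(d+1)$.
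\item[(ii)] If every point of $\X$ equals its vertex, and $n_0+n_i>m$ for all $i\ge1$, then $\M(\X\cup\Y\cup\{z_R\})$ is the segment $[\bar a,z_R]$.
\end{enumerate}

\stmt{Proof} Write $z=z_R$. List the points of clusters $1,\dots,d$, one cluster after another, and deal them cyclically into $m$ groups. By \eqref{budget}, each group receives at most one point from each cluster and at most $d-1$ points in all. To a nonempty group with mean $p$, add the outlier $y=2z-p$. To an empty group, add $y=z$. These outliers form $\Y$. Each of the $m$ enlarged groups has $z$ in its convex hull, so $D(z,\X\cup\Y)\ge m$.

(i) First suppose that every point equals its vertex. Put
\[
\phi_i=\pi_i-\frac{1-\pi_0}{d},\qquad 1\le i\le d .
\]
These functions add up to zero. Their common zero set is the line through $a_0$, $\bar a$ and $z$, and $\phi_i(a_j)=-1/d$ for $j\notin\{0,i\}$. If a group of $s$ clean points contains $a_i$, then its outlier satisfies
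\begin{equation}\label{y}
\phi_i(y)=\frac1d-\frac1s\le-\frac1{d(d-1)},\qquad \pi_0(y)=-2R .
\end{equation}
Choose $\eta>0$ with $\eta(1+2R)<1/(d(d-1))$, and define
\[
f_0=d\eta\Big(\pi_0-\frac12\Big),\qquad f_i=\phi_i+\eta\Big(\frac34-\pi_0\Big)\quad(1\le i\le d).
\]
Their sum is the positive constant $d\eta/4$. The function $f_0$ is negative at $a_1,\dots,a_d$ and at every outlier. For $i\ge1$, the function $f_i$ is negative at every vertex other than $a_i$. By \eqref{y}, it is also negative at the outlier of every group that meets cluster $i$.

These are finitely many strict inequalities, because an outlier is determined by the set of clusters that its group meets. Moving the clean points by at most $r_0$ moves the outliers by at most $r_0$. So for a small $r_0$, depending only on $R$ and the simplex, the inequalities hold for the clusters in the statement, and also $\pi_0\le2$ on $\X\cup\Y$.

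Now $\{f_0>0\}$ holds at most $n_0\le m$ points. For $i\ge1$, the set $\{f_i>0\}$ misses cluster $0$ and holds at most one point of each enlarged group. That point comes from cluster $i$ if the group meets cluster $i$, and is the outlier otherwise. Lemma 1(i) gives $k(\X\cup\Y)\le m$, so $z\in\M(\X\cup\Y)$. The bound on $T^*$ follows from \eqref{MR} with $f=2-\pi_0$.

(ii) Put $\Z'=\X\cup\Y\cup\{z\}$. Then $k(\Z')=D(z,\Z')=m+1$. The count just made shows that $\phi_1,\dots,\phi_d$ are $m$-light for $\Z'$. So are $\pi_0$ and $-R-\pi_0$. At every point outside $[\bar a,z]$ one of these $d+2$ functions is positive, so such points have depth at most $m$.

Let a closed halfspace $H$ meet $[\bar a,z]$. If $z\in H$, then $\Z'(H)\ge m+1$. Otherwise $H$ contains both $\bar a$ and $a_0$. It then contains $a_0$ and some $a_i$ with $i\ge1$, so $\Z'(H)\ge n_0+n_i\ge m+1$. Thus the whole segment has depth $m+1$. \eop

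Call $T$ a \emph{region rule} if $T(\Z)=\tau(\M(\Z))$, where $\tau$ picks a point from each nonempty compact convex set and $\tau(K+w)=\tau(K)+w$ for all $K$ and $w$. Examples are the barycenter, the Steiner point and the center of the smallest enclosing ball.

\stmt{Theorem 3} Let $d\ge2$ and $c\ge2$. Let $\X$ consist of $\lfloor c/2\rfloor$ copies of $a_1$ and $\lceil c/2\rceil$ copies of each other vertex. Then $c(\X)=c(-\X)=c$ and
\[
b(T^*,\X)=\ell_d(c).
\]
Moreover, every region rule $T$ satisfies $\min\{b(T,\X),\,b(T,-\X)\}\le\ell_d(c)+1$.

\stmt{Proof} If $d$ sets cover the $d+1$ vertices, one of them contains two vertices and so holds at least $c$ points. The $d$ functions $\pi_0+\pi_1,\pi_2,\dots,\pi_d$ are $c$-light and sum to $1$. By Lemma 1(ii), $c(\X)=c$, and the same holds for $-\X$.

The integer $m=\ell_d(c)$ satisfies \eqref{budget}. Letting $R\to\infty$ in Lemma 5(i) gives $b(T^*,\X)\le m$, and Theorem 2(i) gives equality.

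If $m=c$, the last assertion is contained in Theorem 2(i). If $m<c$, Lemma 5(ii) applies. With $m+1$ outliers we can then produce the median region $S_R=[\bar a,z_R]$ from $\X$, and the median region $-S_R$ from $-\X$. Since $-S_R=S_R-(\bar a+z_R)$,
\begin{equation}\label{flip}
\tau(S_R)-\tau(-S_R)=\bar a+z_R .
\end{equation}
So at least one of $\tau(S_R)$ and $\tau(-S_R)$ is unbounded as $R\to\infty$. \eop

\stmt{Remark 2} For a small example, take each vertex of a tetrahedron twice. The upper bound of \citet{LLZ} on the breakdown point is $4/12$, but the three outliers $2z_R-(a_i+a_j)/2$, $1\le i<j\le3$, break down $T^*$. So the formula of \citet{LZW} does not extend to general data. By Theorem 3 it fails in every dimension $d\ge3$. In the plane it does extend, because $\ell_2(c)=c$.

\stmt{Remark 3} A covering median in the sense of \citet{LN} is a deepest point $z$ such that $\R^d$ is covered by closed halfspaces with $z$ on their boundaries and at most $k(\Z)$ points in their interiors. In the attack on $T^*$ in Theorem 3, the halfspaces $\{\phi_i\ge0\}$ show that the remote point $z_R$ is a covering median. So Theorem 2(ii) fails if anchors are replaced by covering medians.

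\section{The limiting breakdown point}

For a distribution $F$, let $D(x,F)$ be the infimum of $F(H)$ over closed halfspaces $H$ containing $x$. Let $F_u$ be the projection of $F$ onto $u^\perp$, and put
\[
\Lambda(F)=\inf_{\|u\|=1}\ \sup_{y\in u^\perp}D(y,F_u).
\]
Below, $\X^n$ consists of the first $n$ terms of an i.i.d.\ sequence from $F$. If $F$ is not concentrated on a hyperplane, its support contains $d+1$ affinely independent points. Then, almost surely, $\X^n$ has affine dimension $d$ for all large $n$.

\stmt{Theorem 4} Let $d\ge2$ and let $F$ not be concentrated on a hyperplane. Put $\Lambda=\Lambda(F)$ and $\kappa=d/(2d-2)$. The following hold almost surely.
\begin{enumerate}
\item[(i)] Every Tukey median satisfies
\[
\frac{\kappa\Lambda}{1+\kappa\Lambda}\le\liminf_{n\to\infty}\varepsilon(T,\X^n)
\le\limsup_{n\to\infty}\varepsilon(T,\X^n)\le\frac{\Lambda}{1+\Lambda}.
\]
\item[(ii)] For every anchored Tukey median, $\varepsilon(T,\X^n)\to\Lambda/(1+\Lambda)$.
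\item[(iii)] If $d\ge3$ and $F$ is uniform on the vertices of a simplex, both bounds in (i) are attained:
\[
\varepsilon(T^\circ,\X^n)\to\frac{2}{d+3},\qquad
\varepsilon(T^*,\X^n)\to\frac{d}{d^2+d-1}.
\]
Every region rule has the second limit either for this $F$ or for its reflection in the origin.
\end{enumerate}

\stmt{Proof} The quantities $c(\X^n)/n$ and $\Lambda$ are formed from the masses of halfspaces by the same infima and suprema. Hence
\begin{equation}\label{GC}
\Big|\frac{c(\X^n)}n-\Lambda\Big|\le\sup_H\Big|\frac{\X^n(H)}n-F(H)\Big| .
\end{equation}
The right side tends to zero almost surely for every $F$, by the Glivenko--Cantelli theorem for halfspaces \citep{Pol}. Since $\ell_d(c)\ge\kappa c$, parts (i) and (ii) follow from Theorem 2.

In (iii), the number $n_i$ of observations at $a_i$ satisfies $n_i/n\to1/(d+1)$. As in the proof of Theorem 3,
\[
2\min_i n_i\le c(\X^n)\le2\max_i n_i .
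\]
So $\Lambda=2/(d+1)$ and $\kappa\Lambda=d/(d^2-1)$. Put $m=\lceil(n_1+\dots+n_d)/(d-1)\rceil$, so that $m/n\to\kappa\Lambda$. For $d\ge3$ this limit lies strictly between $1/(d+1)$ and $2/(d+1)$. For large $n$, therefore, \eqref{budget} holds and $n_0+n_i>m$ for all $i\ge1$.

Lemma 5(i) gives $b(T^*,\X^n)\le m$, which matches the lower bound in (i). For a region rule, use Lemma 5(ii) and \eqref{flip}. The segments $S_R$ do not depend on the sample, so the same sign works for all large $n$. \eop

\stmt{Remark 4} Under halfspace symmetry the choice of rule has no effect on the limit. Suppose that $\delta=D(\theta_0,F)\ge1/2$ for some $\theta_0$. Projection does not decrease depth, so $\Lambda\ge\delta$. If $H$ is a closed halfspace containing $\theta_0$, project along a direction parallel to its boundary. All depths are then at most $\max\{F(H),1-F(H)\}=F(H)$. Hence $\Lambda=\delta$.

By \eqref{out}, every Tukey median has $h(T,\X^n)\ge k(\X^n)\ge D(\theta_0,\X^n)$. So all of them have the limit $\delta/(1+\delta)$. This is why the phenomenon cannot be seen in the model of \citet{LLZ}. On the other hand, symmetry is not needed for $T^\circ$ to have the limit $1/3$. The tetrahedron gives this limit although its maximum depth is only $1/4$.
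\medskip

The examples so far use repeated values. Our last result shows that the rules also differ for data in general position. There the difference appears in the bias.

\stmt{Theorem 5} Let $d\ge5$ and $L>0$, and put $m_n=\lceil1.3\,n/(d+1)\rceil$. There is an absolutely continuous $F$ with compact support $S$ such that, almost surely for all large $n$:
\begin{enumerate}
\item[(i)] $T^\circ(\X^n\cup\Y)\in\conv\X^n$ for every $\Y$ of size $m_n$;
\item[(ii)] for some $\Y$ of size $m_n$, the distance from $T^*(\X^n\cup\Y)$ to $\conv S$ exceeds $L$ times the diameter of $S$.
\end{enumerate}

\stmt{Proof} Let $a_0,\dots,a_d$ span a regular simplex with center $0$ and inradius $1$. Let $F_r$ be the equal mixture of the uniform distributions on the balls of radius $r$ about the $a_i$. We first show that
\begin{equation}\label{43}
\liminf_{r\to0}\,(d+1)\Lambda(F_r)\ge4/3 .
\end{equation}
Let $G$ be the distribution function of one coordinate of a uniform point in the unit ball. It is continuous and symmetric. Choose $t>0$ with $G(t)=2/3$, so that $G(-t)=1/3$. For an affine $f$ with unit gradient,
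\begin{equation}\label{mass}
(d+1)F_r(f\ge0)=\sum_{i=0}^dG\big(f(a_i)/r\big).
\end{equation}

Fix a unit vector $u$. By Radon's theorem, the $d+1$ projected vertices in $u^\perp$ split into two classes whose convex hulls share a point $p$. Put $y=p/(1+tr)$. If $f$ has unit gradient orthogonal to $u$ and $f(y)=0$, then $f(p)=-trf(0)$. Each class contains a vertex at which $f\ge f(p)$. Therefore
\begin{equation}\label{two}
\text{at least two terms in \eqref{mass} are at least } G(-tf(0)).
\end{equation}

Now let $r_\nu\to0$ realize the lower limit in \eqref{43}. By the definition of $\Lambda$, we can choose $u_\nu$, and then $y_\nu$ and $f_\nu$ as above, such that $F_{r_\nu}(f_\nu\ge0)\le\Lambda(F_{r_\nu})+1/\nu$. The points $y_\nu$ are bounded, so along a subsequence $f_\nu$ converges to an affine $f$ with unit gradient. There are three cases.
\begin{itemize}
\item If $f$ is positive at two vertices, then two terms in \eqref{mass} tend to $1$.
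\item If $f$ is positive at exactly one vertex, that term tends to $1$. Also $f\le0$ on the opposite facet, which is at distance $1$ from the origin, so $f(0)\le1$. By \eqref{two}, the sum of the other terms has lower limit at least $G(-t)=1/3$.
\item If $f$ is positive at no vertex, then $f\le0$ on the inscribed ball, so $f(0)\le-1$. By \eqref{two}, the sum has lower limit at least $2G(t)=4/3$.
\end{itemize}
This proves \eqref{43}.

Let $K$ be the set of points within distance $1$ of the simplex. Choose $R$ so large that the distance from the halfspace $\{\pi_0\le2-R/(d+1)\}$ to $K$ exceeds $L$ times the diameter of $K$. Take $r_0$ from Lemma 5. By \eqref{43} there is $r\le\min(1,r_0)$ with $(d+1)\Lambda(F_r)>1.3$. Put $F=F_r$, so that $\conv S\subset K$.

By \eqref{GC}, almost surely $c(\X^n)>m_n$ for large $n$, and Theorem 2(ii) gives (i). The cluster sizes satisfy $n_i/n\to1/(d+1)$, and $d/(d-1)\le5/4<1.3$. So $m_n$ satisfies \eqref{budget} for large $n$, and Lemma 5(i) gives (ii). \eop

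\section{Concluding remarks}

For general data, the projected depth $c(\X)$ of \citet{LZW} and \citet{LLZ} gives the exact breakdown point of the best Tukey median, namely $(c+1)/(n+c+1)$. An affine equivariant rule comes within one outlier of this value without any symmetry, smoothness or general position assumption. The average of the median region can fall short of $c$ by a factor that tends to $d/(2d-2)$ as $c\to\infty$, and never by more. For $d\ge3$, a translation equivariant rule can avoid this loss only by using more of the data than the median region.

We have determined the worst case of $b(T^*,\X)$ for given $c$ and $d$, but not its value at each data set when $d\ge3$. We have not studied the cost of computing \eqref{def}. Since the optimality statements hold for every anchored rule, any fast method of finding an anchor would serve equally well.

\end{document}
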